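\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\RR}{\mathcal{R}}
\DeclareMathOperator{\spt}{spt}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Round holes in Wasserstein barycenters for power costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Carlier, Oberman and Oudet observed numerically that the barycenter of two crossed rectangles has a hole for the costs $|x-y|^3$ and $|x-y|^4$. We determine the size and the shape of such holes for two nearby convex planar domains of equal area. For every exponent $p>2$, a hole opens near each simple saddle of the linearized problem, and the rescaled barycenter converges to a profile which depends only on $p$. For $2<p<p_*\approx 39.8$, the profile is found in closed form and its hole is a disc. The asymptotic radius is obtained together with its leading constant.
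\end{abstract}

\section{Introduction}

Interpolation between measures is one of the main uses of optimal transport (see Villani \cite{villani} for the general theory). Let $c(v):=|v|^p/p$ with $p>1$. The cost of transport between two compactly supported measures of equal mass on $\R^2$ is
\begin{equation}\tag{MK}
W_c(\mu,\nu):=\inf_{\gamma\in\Pi(\mu,\nu)}\int c(z-x)\,\gamma(dx,dz),
\end{equation}
where the plans $\gamma$ have marginals $\mu$ and $\nu$. A barycenter of $\mu_1$ and $\mu_2$ is a solution of
\begin{equation}\label{bar}
\inf_\nu\; W_c(\mu_1,\nu)+W_c(\mu_2,\nu).
\end{equation}
This is an instance of the matching for teams problem of Carlier and Ekeland \cite{ce} and, when $p=2$, of the problem of Agueh and Carlier \cite{ac}. If $\mu_1$ is absolutely continuous, there is a unique optimal map $T$ from $\mu_1$ to $\mu_2$, and the unique barycenter is the image of $\mu_1$ under $(\id+T)/2$.

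\smallskip

Carlier, Oberman and Oudet \cite[Section 3.2]{coo} solved \eqref{bar} numerically for the uniform measures on a vertical and a horizontal rectangle. They obtained a square for $p=2$, but an octagon with an empty middle for $p=3$ and $p=4$. We ask whether this hole is a feature of the continuous problem and, if so, what its size and shape are. For very thin rectangles, a short monotonicity argument shows that the barycenter avoids the centre (Section \ref{sec:rect}). One might expect the hole to close once the rectangles are almost squares. We shall see that it stays open and becomes round.

\smallskip

For $p=2$ and uniform measures on convex sets, $T$ is continuous by a theorem of Caffarelli \cite{caf}. The support of the barycenter then has no hole, although Santambrogio and Wang \cite{sw} showed that it need not be convex. For general $p$, absolute continuity and integrability of barycenters are studied by Brizzi, Friesecke and Ried \cite{bfr} and by Brizzi and Portinale \cite{bp}. Loeper \cite{loeper} proved that costs which violate the Ma--Trudinger--Wang condition have discontinuous optimal maps for suitably chosen densities. In the other direction, the partial regularity theorem of De Philippis and Figalli \cite{dpf} was extended to power costs by Goldman and Koch \cite{gk}, away from the fixed points of $T$. Near the identity the problem linearizes to the $q$-Laplace equation, $q=p/(p-1)$; see Koch \cite{koch} and Goldman, Koch and Trevisan \cite{gkt} for quantitative statements. It is pointed out in \cite{gk} that, for $p>2$, this equation lacks the regularity needed to treat fixed points. This is precisely the regime in which the hole appears, and these works do not describe it.

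\smallskip

Throughout, $p>2$ and
\begin{equation}\label{beta}
\beta:=\frac{\sqrt{p^2+12(p-1)}-p}{2}\in(1,3),\qquad k:=1+\frac{p-1}{\beta}\in(1,p).
\end{equation}
We prove the following results.
\begin{itemize}
\item In Section \ref{sec:explicit}, for $2<p<p_*\approx39.8$, we give in closed form an optimal transport of the Lebesgue measure of the plane onto itself whose midpoints fill exactly the exterior of the unit disc. The construction fails for $p>p_*$. In Section \ref{sec:unique} we show, for every $p>2$, that such a profile is determined by its behaviour at infinity.

\item Theorem \ref{main} is the main result. For two convex domains at distance of order $\eps$, the barycenter has a hole of size $\eps^{\beta/(\beta-1)}$ near every simple saddle of the linearized problem. At this scale it converges to a profile which depends only on $p$, and which is the explicit one when $p<p_*$. No symmetry is assumed.

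\item In Section \ref{sec:rect} we apply this to the barycenter $\nu_\eps$ of the two crossed rectangles with half-sides $e^{\pm\eps}$. For $2<p<p_*$ there is $\kappa=\kappa(p)>0$ such that, for every $\eta\in(0,1)$ and all small $\eps$,
\begin{equation}\label{round}
B_{(1-\eta)r_\eps}\subset[-1+\eta,1-\eta]^2\setminus\spt\nu_\eps\subset B_{(1+\eta)r_\eps},
\qquad r_\eps=(\kappa\eps)^{\beta/(\beta-1)}.
\end{equation}
The exponent is about $3.69$ for $p=3$ and $2.65$ for $p=4$.
\end{itemize}

The hole is much smaller than the typical displacement $\eps$, so linearization alone does not detect it. The main estimate, Proposition \ref{loc}, shows that the equilibrium transfer differs from a $q$-harmonic function only by the $p$-th power of the radius of the hole. We do not determine the shape of the hole for $p\ge p_*$, and we do not treat rectangles of intermediate aspect ratio.

\section{Equilibrium transfers and regularity}

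This section sets up a local version of the equilibria of \cite{ce} which is stable under rescaling. We then derive optimality conditions and a comparison principle, and show that a small transfer creates no hole away from critical points.

Let $c^*(\xi):=|\xi|^q/q$, so that $\nabla c^*=(\nabla c)^{-1}$. A function $h$ is $q$-harmonic if $\dv\nabla c^*(\nabla h)=0$. We freely use the comparison principle, the interior $C^{1,\alpha}$ estimates, and analyticity away from critical points (see \cite{lind}). The difference of two $q$-harmonic functions $h_1,h_2$ solves a linear equation in divergence form, whose matrix is comparable to $(|\nabla h_1|+|\nabla h_2|)^{q-2}\Id$. Open discs are written $B(z,r)$, and $B_r:=B(0,r)$.

\subsection{Local equilibria}

A \emph{transfer} is a continuous function $\varphi$ on $\R^2$ such that $\|\varphi\|:=\sup|\varphi(z)|/(1+|z|^k)$ is finite. A producer $x\in\R^2$ and a buyer $y\in\R^2$ \emph{choose} the points $z$ which are optimal in
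\[
\varphi^+(x):=\max_z\{\varphi(z)-c(z-x)\},\qquad \varphi^-(y):=\min_z\{\varphi(z)+c(y-z)\}
\]
respectively. Note that $\varphi^-\le\varphi\le\varphi^+$. If an agent $x$ of either kind chooses $z$, comparison with the point $x$ itself gives
\begin{equation}\label{near}
c(z-x)\le|\varphi(z)-\varphi(x)|\le\|\varphi\|(2+|x|^k+|z|^k).
\end{equation}
As $k<p$, a bound on one of $x,z$ gives a bound on the other. Thus $\varphi^+$ is locally semiconvex, $\varphi^-$ is locally semiconcave, and almost every agent has a single choice:
\[
S^+_\varphi=\id+\nabla c^*(\nabla\varphi^+),\qquad S^-_\varphi=\id-\nabla c^*(\nabla\varphi^-).
\]
Let $\nu^\pm_\varphi$ be the image of the Lebesgue measure under $S^\pm_\varphi$. We call $\varphi$ an \emph{equilibrium} in an open set $U$ if $\nu^+_\varphi=\nu^-_\varphi$ on $U$, and we then write $\nu_\varphi$ for this measure. We call $\varphi$ \emph{tight} in $U$ if every $z\in U$ is chosen by some producer $x$. In that case $\varphi=(\varphi^+)^-$ is locally Lipschitz in $U$ and
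\begin{equation}\label{slope}
|\nabla\varphi(z)|=|z-x|^{p-1}\quad\text{at points of differentiability.}
\end{equation}
These notions are invariant under rigid motions, addition of constants, and the scaling $\varphi\mapsto t^{-p}\varphi(t\,\cdot)$.

Let $K(\varphi)$ be the closed set of points chosen both by a producer and by a buyer. For an equilibrium in $U$, it contains $U\cap\spt\nu_\varphi$. We always have $(\varphi^-)^+\le\varphi\le(\varphi^+)^-$, and $K(\varphi)$ is the set where the two extreme terms agree. Hence $K(\varphi)$ depends only on $\varphi^\pm$.

We write $\varphi_n\to\varphi$ for locally uniform convergence with $\sup\|\varphi_n\|<\infty$. By \eqref{near}, limits of choices are then choices. Hence $S^\pm_{\varphi_n}\to S^\pm_\varphi$ a.e., $\nu^\pm_{\varphi_n}\to\nu^\pm_\varphi$ vaguely, and both the equilibrium property and tightness pass to the limit. Moreover, a compact set which misses $K(\varphi)$ misses $K(\varphi_n)$ for large $n$. Finally, tight transfers with bounded norms are locally equi-Lipschitz, by \eqref{near} and \eqref{slope}.

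\subsection{Optimality conditions}

Testing with the midpoint gives
\begin{equation}\label{dual}
\varphi^-(y)-\varphi^+(x)\le\bar c(x,y):=2c\Big(\frac{y-x}2\Big).
\end{equation}
If $x$ and $y$ choose the same $z$, then $\varphi$ is touched at $z$ from both sides by $C^2$ functions. So it is differentiable there,
\[
x=z-v,\qquad y=z+v,\qquad v=v(z):=\nabla c^*(\nabla\varphi(z)),
\]
and equality holds in \eqref{dual}. The next lemma is the analogue for power costs of Lewy's transformation of $\det D^2u=1$ into Laplace's equation; see \cite{rs} for recent uses of such transformations in quadratic transport. Its Lipschitz bound is a form of the shortening lemma \cite[Chapter 8]{villani}.

\begin{lem}\label{harm}
Let $\varphi$ be an equilibrium in an open set $U\subset K(\varphi)$. Then $v$ is Lipschitz in $U$, $\varphi$ is $q$-harmonic in $U$, and $\nu_\varphi$ has density $1+\det Dv$ there.
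\end{lem}

\begin{proof}
For $z,z'\in U$ put $m=(v+v')/2$, $d=(v-v')/2$ and $e=(z-z')/2$. Exchanging partners in \eqref{dual} gives $c(m+d)+c(m-d)\le c(m+e)+c(m-e)$. Since $c(m+d)+c(m-d)-2c(m)$ is comparable to $(|m|+|d|)^{p-2}|d|^2$, we get $|d|\le C|e|$.

Almost every agent has a single choice, so the area formula shows that $\nu_\varphi^\pm$ has density $|\det(\Id\mp Dv)|$. Almost everywhere on $\{v\ne0\}$ we have $-D^2c(v)\le D^2\varphi\le D^2c(v)$, so the eigenvalues of $Dv$ lie in $[-1,1]$. Almost everywhere on $\{v=0\}$ we have $Dv=0$. The two densities are therefore $1\mp\dv v+\det Dv$, and their equality gives $\dv v=0$.
\end{proof}

Without information on the support, one still has two inequalities.

\begin{lem}\label{sub}
Let $T$ be the optimal map between the Lebesgue measures on two bounded sets $E^+$ and $E^-$. Then $\dv(T-\id)\ge0$ in every open set contained in $E^+$ up to a null set. Consequently, if $\varphi$ is an equilibrium in $U$, then $\varphi^+$ is $q$-subharmonic, and $\varphi^-$ is $q$-superharmonic, on every open set of agents whose choices lie in a compact set $E\subset U$.
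\end{lem}

\begin{proof}
For $m>1$, the functional $\int\varrho^m$ is convex along displacement interpolations for the cost $|x-y|^p$ \cite[Proposition 9.3.9]{ags}. Letting $m\to\infty$, the interpolants have density at most $1$. Thus
\[
\int_{E^+}\zeta(x+t(Tx-x))\,dx\le\int_{E^+}\zeta
\]
for test functions $\zeta\ge0$ supported in the open set, and we differentiate at $t=0$. For the second claim, take $E^\pm=(S_\varphi^\pm)^{-1}(E)$. By \eqref{dual}, the map $T=\id+2\nabla c^*(\nabla\varphi^+)$ is optimal between these sets, with inverse $\id-2\nabla c^*(\nabla\varphi^-)$.
\end{proof}

\subsection{Comparison}

Comparison principles for transport potentials are found in \cite{jkt,ls}. We need a variant in which supply equals demand only in total mass, and only on certain level sets. Say that a set $E$ is \emph{balanced} for $\varphi$ if $\nu^+_\varphi(E)=\nu_\varphi^-(E)$.

\begin{lem}\label{comp}
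Let $\varphi,\psi$ be transfers, $d=\varphi-\psi$, and $I$ a nonempty open interval. Suppose that for all $t\in I$ the set $\{d>t\}$ is bounded and is balanced for both $\varphi$ and $\psi$. Then $\varphi^\pm-\psi^\pm\le\inf I$ on $\R^2$, and $d\le\inf I$ at every point chosen by a producer under $\psi$.
\end{lem}

\begin{proof}
Put $d^\pm=\varphi^\pm-\psi^\pm$. Testing each problem with the optimizer of the other gives
\begin{equation}\label{chain}
d\circ S_\psi^+\le d^+\le d\circ S^+_\varphi,\qquad d\circ S^-_\varphi\le d^-\le d\circ S^-_\psi .
\end{equation}
For $t\in I$, the masses of $\{d>t\}$ therefore satisfy $\nu_\psi^+\le\nu_\varphi^+=\nu_\varphi^-\le\nu_\psi^-=\nu_\psi^+$, and are all equal. So for a.e.\ $x$, no rational $t\in I$ lies strictly between $d(S^+_\psi x)$ and $d(S^+_\varphi x)$. If moreover $d^+(x)\in I$, these two numbers coincide. Then $S^+_\psi x$ is also a choice under $\varphi$, and $\nabla d^+(x)=0$.

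Thus $d^+$ is locally constant on the open set $\{d^+\in I\}$, and its level sets for values in $I$ are open and closed. By \eqref{chain}, $\{d^+>t\}$ has finite measure for all $t\in I$. Hence $d^+$ omits $I$ and, the plane being connected, $d^+\le\inf I$. The same argument applies to $d^-$. The last claim follows from the first inequality of \eqref{chain}, which holds for every choice.
\end{proof}

\subsection{Regularity away from critical points}

We use the following case of \cite[Theorem 4.3]{dpf}. Let $C_1,C_2$ be closed sets lying between $B_{1/3}$ and $B_3$. Let $u$ be a $\hat c$-convex function whose $\hat c$-subdifferential maps $C_1$ into $B_3$ and transports the Lebesgue measure of $C_1$ to that of $C_2$. If $\|\hat c+x\cdot y\|_{C^3(B_3\times B_3)}$ and $\|u-|x|^2/2\|_{C^0(B_3)}$ are below a universal constant, then $u\in C^1(B_{1/7})$.

\begin{lem}\label{open}
Let $\varphi_n\to\varphi$ be equilibria in a fixed neighbourhood of $z_0$. Suppose that, under $\varphi$, the point $z_0$ is chosen by a producer $x_0$ and a buyer $y_0\neq x_0$, and that $\varphi^+$ and $\varphi^-$ are smooth near $x_0$ and $y_0$ respectively. Then a fixed neighbourhood of $z_0$ lies in $\spt\nu_{\varphi_n}$ for large $n$.
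\end{lem}

\begin{proof}
We normalize as in \cite[Section 3]{dpf}. Near $x_0$, the map $T=\id+2\nabla c^*(\nabla\varphi^+)$ is an area-preserving diffeomorphism. The matrix $M=-D^2_{xy}\bar c(x_0,y_0)$ is positive definite. So is $P=D^2\varphi^+(x_0)+M=M\,DT(x_0)$, since it is nonnegative by \eqref{dual} and invertible. The substitutions
\[
x=x_0+\theta P^{-1/2}x',\qquad y=y_0+\theta M^{-1}P^{1/2}y'
\]
have equal Jacobians and turn $DT(x_0)$ into $\Id$. Define
\begin{align*}
\theta^2\hat c(x',y')&=\bar c(x,y)-\bar c(x,y_0)-\bar c(x_0,y)+\bar c(x_0,y_0),\\
\theta^2u(x')&=\varphi_n^+(x)-\varphi_n^+(x_0)+\bar c(x,y_0)-\bar c(x_0,y_0).
\end{align*}
Take $\theta$ small and then $n$ large. The two smallness conditions hold, and the pairs with $x'\in B_3$ or $y'\in B_3$ which give equality in \eqref{dual} for $\varphi_n$ are uniformly close to the diagonal $x'=y'$. The quoted theorem then applies with $C_1=\overline B_1$ and $C_2$ the set of partners of points of $C_1$; note that a.e.\ agent has exactly one partner.

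Hence $S^+_{\varphi_n}$ is continuous on a fixed neighbourhood of $x_0$. It converges uniformly there to $(\id+T)/2$, whose derivative $(\Id+M^{-1}P)/2$ at $x_0$ is invertible. By degree theory its image, which lies in $\spt\nu_{\varphi_n}$, covers a fixed neighbourhood of $z_0$.
\end{proof}

To apply this at the scale of the displacement, we show that the limits at that scale are linear.

\begin{lem}\label{flat}
Let $R_n\to\infty$. Let $\varphi_n$ be equilibria in $B_{2R_n}$, uniformly Lipschitz there, with $\varphi_n(0)=0$ and $\sup\|\varphi_n\|<\infty$. Let $h_n$ be $q$-harmonic in $B_{R_n}$ with boundary values $\varphi_n$. If $\nabla h_n(0)\to\xi$, then $\varphi_n\to\ell$, where $\ell(z)=\xi\cdot z$.
\end{lem}

\begin{proof}
By \eqref{near}, agents in $B_{3R_n/2}$ choose within distance $o(R_n)$. By the Lipschitz bound, they then choose within a bounded distance. So $\varphi_n^+-\varphi_n^-\le C$ on this disc, and Lemma \ref{sub} gives
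\[
h_n-C\le\varphi_n^-\le\varphi_n\le\varphi_n^+\le h_n+C\quad\text{in }B_{R_n}.
\]
The $C^{1,\alpha}$ estimate gives $\nabla h_n\to\xi$ locally uniformly. Any limit point $\varphi$ is thus a Lipschitz equilibrium in $\R^2$ for which $u=\varphi-\ell$ is bounded.

Let $u^+=\varphi^+-\ell-c^*(\xi)$. Young's inequality and its equality case show that $u^+\le u\circ S_\varphi^+$ and $\sup u^+=\sup u$. By Lemma \ref{sub},
\[
\dv\big(\nabla c^*(\xi+\nabla u^+)-\nabla c^*(\xi)\big)\ge0.
\]
This operator is the $q$-Laplacian if $\xi=0$. If $\xi\ne0$ it is uniformly elliptic, because $\nabla u^+$ is bounded. In both cases the weak Harnack inequality \cite{tru} applies to the nonnegative supersolution $\sup u-u^+$: for some $\sigma>0$, its $L^\sigma$ mean on $B_R$ is at most a constant times its infimum on $B_R$. Since this function is bounded and has infimum zero on $\R^2$, the mean of $u\circ S^+_\varphi$ on $B_R$ tends to $\sup u$. As $S^+_\varphi-\id$ is bounded, we get
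\[
|B_R|^{-1}\int_{B_R}u\,d\nu_\varphi\to\sup u\qquad(R\to\infty).
\]
The same argument for buyers shows that this limit is $\inf u$. Hence $u\equiv u(0)=0$.
\end{proof}

\begin{prop}\label{reg}
Let $\varphi_n$ be tight equilibria in $U$ and $\eps_n\to0$. Suppose that $\|\varphi_n\|\le C\eps_n^{p-1}$ and that $\eps_n^{1-p}\varphi_n$ converges locally uniformly in $U$ to a $q$-harmonic function $h$. Then every compact subset of $\{\nabla h\ne0\}$ lies in $\spt\nu_{\varphi_n}$ for large $n$. Near such a set, $\varphi_n$ is $q$-harmonic and the convergence is smooth.
\end{prop}

\begin{proof}
We first show that $|\nabla\varphi_n|\le C\eps_n^{p-1}$ locally in $U$. Otherwise, for some disc $B\Subset U$ and along a subsequence,
\[
N_n:=\eps_n^{1-p}\operatorname*{ess\,sup}_{z\in B}\dist(z,\partial B)|\nabla\varphi_n(z)|\to\infty.
\]
Pick a point of differentiability $z_n$ which achieves at least half of the supremum. Set $m_n=|\nabla\varphi_n(z_n)|^{q-1}$, $R_n=\dist(z_n,\partial B)/(4m_n)$ and
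\begin{equation}\label{micro}
\tilde\varphi_n(z)=m_n^{-p}\big(\varphi_n(z_n+m_nz)-\varphi_n(z_n)\big).
\end{equation}
We have $\eps_n^{p-1}m_n^{-p}\le8R_n/N_n$, while $m_n^p\le C\eps_n^{p-1}$ by \eqref{near} and \eqref{slope}. Hence $R_n\to\infty$. The function $\tilde\varphi_n$ is $4$-Lipschitz on $B_{2R_n}$, and on the whole plane
\[
|\tilde\varphi_n(z)|\le C\frac{R_n}{N_n}(1+m_n^k|z|^k).
\]
Since $m_nR_n$ is bounded, these two facts bound $\|\tilde\varphi_n\|$. They also show that $\tilde\varphi_n=o(R_n)$ on $B_{R_n}$, so Lemma \ref{flat} applies with $\xi=0$, and $\tilde\varphi_n\to0$. But under $\tilde\varphi_n$ the origin is chosen by a producer at distance $1$, which contradicts \eqref{near}.

Now let $z_n\to z_0\in U$ with $\nabla h(z_0)\ne0$. Use \eqref{micro} with $m_n=\eps_n$ and $R_n=\delta/\eps_n$, for a small fixed $\delta$. By the gradient bound, $\tilde\varphi_n$ is uniformly Lipschitz on $B_{2R_n}$, and $\|\tilde\varphi_n\|$ is bounded as before. The $q$-harmonic function in $B(z_n,\delta)$ with boundary values $\eps_n^{1-p}\varphi_n$ is uniformly close to $h$, so its gradient at $z_n$ tends to $\xi=\nabla h(z_0)$. Lemmas \ref{flat} and \ref{open} give $z_n\in\spt\nu_{\varphi_n}$ for large $n$. This proves the first claim. The second follows from Lemma \ref{harm} and interior estimates.
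\end{proof}

\section{The limit profile}

We now describe simple saddles in hodograph variables. In the same variables we construct an equilibrium with a round hole, and we then prove that it is unique.

\subsection{Hodograph formulation}

Identify $\R^2$ with $\mathbb C$. Where the gradient of $\varphi$ is invertible, write $v=\rho e^{-i\vartheta}$ and $\xi=\nabla\varphi=se^{-i\vartheta}$, with $s=\rho^{p-1}$. The Legendre transform $W(\xi)=z\cdot\xi-\varphi$ satisfies $\nabla W=z$. The equation $\dv v=0$ says that $J:=\partial z/\partial v$ has zero trace, that is,
\begin{equation}\label{hodo}
(p-1)s^2W_{ss}+sW_s+W_{\vartheta\vartheta}=0.
\end{equation}
The solutions proportional to $\cos2\vartheta$ correspond to
\begin{equation}\label{param}
z=e^{-i\vartheta}\big(F(\rho)\cos2\vartheta+iG(\rho)\sin2\vartheta\big),\qquad
\varphi=\rho^{p-1}\big(F-\tfrac12G\big)\cos2\vartheta,
\end{equation}
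where
\begin{equation}\label{ode}
\rho F'=2G-F,\qquad\rho G'=(p-1)(2F-G).
\end{equation}
Indeed, \eqref{ode} gives $d\varphi=\xi\cdot dz$ and, in the frame $(e^{-i\vartheta},ie^{-i\vartheta})$,
\[
J=\begin{pmatrix}F'\cos2\vartheta&\frac{G'}{p-1}\sin2\vartheta\\ G'\sin2\vartheta&-F'\cos2\vartheta\end{pmatrix}.
\]
The eigenvalues of $J$ are $\pm\Lambda$, where
\begin{equation}\label{lam}
\Lambda^2=F'^2\cos^22\vartheta+\frac{G'^2}{p-1}\sin^22\vartheta.
\end{equation}
The characteristic exponents of \eqref{ode} are $\beta$ and $-p-\beta$.

Set $a:=(p+\beta+1)/(p+2\beta)\in(0,1)$, and take first $F=a\rho^\beta$ and $G=\frac{1+\beta}2F$. The map $Z:v\mapsto z$ is homogeneous, is a local diffeomorphism off the origin, and has winding number $-1$. It is therefore a homeomorphism of the plane. So \eqref{param} defines a $C^1$ function $H(z)$ which is $q$-harmonic and homogeneous of degree $k$. This is one of the quasi-radial solutions studied by Aronsson \cite{aron}. Its field $\nabla c^*(\nabla H)$ is homogeneous of degree $1/\beta<1$ and is not Lipschitz. In view of Lemma \ref{harm}, this is the source of the hole.

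A \emph{simple saddle} of a $q$-harmonic function is an isolated critical point at which the gradient has index $-1$. The next lemma is the expansion of Iwaniec and Manfredi \cite{im}. We include its proof because we need it uniformly along a sequence.

\begin{lem}\label{saddle}
Let $h$ be $q$-harmonic near the closure of a disc $B$, and suppose that its only critical point in $\overline B$ is a simple saddle $z_0\in B$. There are $\kappa>0$ and a rotation $\RR$ with the following property. If $h_n\to h$ in $C^1(\overline B)$ and each $h_n$ is $q$-harmonic in $B$, then for large $n$ the function $h_n$ has a single critical point $z_n$, and $z_n\to z_0$. On each compact subset of $B$, the field $V_n=\nabla c^*(\nabla h_n)$ satisfies
\begin{equation}\label{sad1}
|V_n(z)|+|z-z_n|\,|DV_n(z)|\le C|z-z_n|^{1/\beta}\qquad(z\neq z_n).
\end{equation}
Moreover, whenever $t_n\to0^+$,
\begin{equation}\label{sad2}
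t_n^{-k}\big(h_n(z_n+t_n\RR z)-h_n(z_n)\big)\to\kappa^{p-1}H(z)\quad\text{locally uniformly.}
\end{equation}
\end{lem}

\begin{proof}
The complex conjugate of $\nabla h_n$ is quasiregular \cite{man}, hence open and discrete with positive local indices. Its degree in $B$ is $1$ over a small disc $\{|\xi|\le\sigma\}$ independent of $n$. So $\nabla h_n$ has a continuous inverse on that disc. The inverse is smooth for $\xi\ne0$. Indeed, a singular Hessian would vanish by ellipticity. The first nonlinear Taylor term would then be, in suitable linear coordinates, a harmonic polynomial of degree at least $3$, and the local index would be at least $2$.

The Legendre transforms $W_n$ are thus $C^1$ on the disc, solve \eqref{hodo} off the origin, and converge uniformly to that of $h$. Separating variables and discarding the solutions which are not Lipschitz at $0$, we obtain
\[
W_n=\sum_{j\ge0}s^{\lambda_j}\operatorname{Re}(w_{j,n}e^{ij\vartheta}),\qquad|w_{j,n}|\le C\sigma^{-\lambda_j},\qquad w_{j,n}\to w_j.
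\]
Here $\lambda_0=0$ and, for $j\ge1$, $\lambda_j$ is the positive root of $(p-1)\lambda^2-(p-2)\lambda=j^2$. In particular $\lambda_1=1$ and $\lambda_2=1+\beta/(p-1)$. If $j\ge2$ is the first index with $w_j\ne0$, the inverse of $\nabla h$ has winding number $1-j$ around $z_0$. So $w_2\ne0$.

Consequently, for some $\alpha>0$, the inverse of $V_n$ is
\[
z=z_n+\kappa_n^{-\beta}\RR_nZ(\RR_n^{-1}V)+O(|V|^{\beta+\alpha}),
\]
with $\kappa_n\to\kappa>0$ and rotations $\RR_n\to\RR$. The expansion is uniform in $n$ and may be differentiated. Inverting it gives \eqref{sad2}, and also \eqref{sad1} in a fixed neighbourhood of $z_0$. Elsewhere \eqref{sad1} follows from interior estimates.
\end{proof}

We call $\kappa$ the \emph{strength} of the saddle. It is determined by \eqref{sad2} with $h_n=h$.

\subsection{An explicit equilibrium}\label{sec:explicit}

When a segment of length $2$ slides with its ends on the two axes, its midpoint describes the unit circle. This suggests matching $x=(0,2\sin\vartheta)$ with $y=(2\cos\vartheta,0)$ along the boundary of the hole. Then $z=e^{i\vartheta}$ and $v=e^{-i\vartheta}$, which is \eqref{param} at $\rho=1$ with $F(1)=G(1)=1$. The corresponding solution of \eqref{ode} is
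\begin{equation}\label{FG}
F=a\rho^\beta+(1-a)\rho^{-p-\beta},\qquad G=\tfrac12(F+\rho F'),\qquad\rho\ge1.
\end{equation}

\paragraph{The range of exponents.} Lemma \ref{harm} predicts the density $1-\Lambda^{-2}$, so we examine when $\Lambda>1$. Since $F$ is strictly convex and $F'(1)=1$, we have $F'>1$ for $\rho>1$. Next,
\[
G'=\frac{p-1}{p+2\beta}\Big((3+\beta)\rho^{\beta-1}+(p+\beta-3)\rho^{-p-\beta-1}\Big).
\]
Put $\tau=3-\beta\in(0,2)$, so that $p=12/\tau-6+\tau$ is a decreasing function of $\tau$. The minimum of $G'$ is reached at $\rho^{p+2\beta}=12/\tau^2$, and
\begin{equation}\label{M}
\min_{\rho\ge1}\frac{G'^2}{p-1}=\mathcal M(\tau):=\frac{\tau(3-\tau)(4-\tau)}4\Big(\frac{12}{\tau^2}\Big)^{\frac{2\tau(2-\tau)}{12-\tau^2}}.
\end{equation}
The first factor equals $1+(2-\tau)(5\tau-\tau^2-2)/4$, so $\mathcal M>1$ on $[\frac12,2)$. On $(0,\frac12]$ the exponent in \eqref{M} is increasing, hence
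\[
(\log\mathcal M)'\ge\frac1\tau-\frac1{3-\tau}-\frac1{4-\tau}-\frac{4(2-\tau)}{12-\tau^2}\ge2-\frac25-\frac27-\frac23>0.
\]
As $\mathcal M(0^+)=0$, the equation $\mathcal M=1$ has exactly one root $\tau_*$ in $(0,2)$, and $\tau_*<\frac12$. We define
\[
p_*:=12/\tau_*-6+\tau_*>18.
\]
Numerically, $\tau_*\approx0.2635$ and $p_*\approx39.8$. For $2<p<p_*$, \eqref{lam} gives $\Lambda>1$ on $\{\rho>1\}$. For $p>p_*$, the expression $1-\Lambda^{-2}$ is negative somewhere and cannot be a density.

\begin{prop}\label{model}
Let $2<p<p_*$. Formulas \eqref{param} and \eqref{FG} define a function $\varphi_*$ on $\{|z|\ge1\}$. Extended by $(z_1^2-z_2^2)/2$ to $B_1$, it is an equilibrium in $\R^2$, with
\[
K(\varphi_*)=\R^2\setminus B_1,\qquad\nu_{\varphi_*}=(1-\Lambda^{-2})\mathbf 1_{\{|z|>1\}}\,dz.
\]
The functions $\varphi_*^\pm$ are smooth near the agents who choose in $\{|z|>1\}$, and $\varphi_*-H\to0$ at infinity.
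\end{prop}

\begin{proof}
For $|t|\le1$, consider $Z_t:\rho e^{i\vartheta}\mapsto z+tv$. Its Jacobian $\Lambda^2-t^2$ is positive for $\rho>1$. It is proper and has winding number $1$ on large circles, because
\[
z=\tfrac12(F+G)e^{i\vartheta}+\tfrac12(F-G)e^{-3i\vartheta}
\]
and $\min(F,G)/\rho\to\infty$. It maps the unit circle to the ellipse $((1+t)\cos\vartheta,(1-t)\sin\vartheta)$. Counting preimages by degree, and using that $Z_t$ is open, we see that for $|t|<1$ it is a diffeomorphism of $\{\rho>1\}$ onto the exterior of this ellipse.

For $t=\pm1$ the ellipse is a slit, and each point off the slit has exactly one preimage. No point with $\rho>1$ is sent to the slit: otherwise, for $t$ near $\pm1$, some point with $\rho>1$ would be sent inside the ellipse. So $Z_{\pm1}$ is a diffeomorphism onto the complement of its slit.

The case $t=0$ shows that $\varphi_*$ is well defined. On the unit circle both definitions have value $\frac12\cos2\vartheta$ and gradient $e^{-i\vartheta}$, so $\varphi_*\in C^1(\R^2)$. It is even in each variable and changes sign when the variables are exchanged. For a given $v$, the decaying term in \eqref{FG} changes $z$ by $O(\rho^{-p-\beta})$ and $\varphi$ by $O(\rho^{-1-\beta})$. As $|\nabla H|=O(\rho^{p-1})$, it follows that $\varphi_*-H=O(\rho^{-1-\beta})$.

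Suppose that a producer $x$ chooses $z\in B_1$. If $z_1\ne0$, the first order condition gives $x_1=z_1(1-|z|^{q-2})$. Since $q<2$ we get $x_1z_1<0$, and $(-z_1,z_2)$ is a strictly better choice. If $z_1=0$, the second derivative of $\varphi_*-c(\cdot-x)$ in the first variable is $1-|z-x|^{p-2}$, which is positive because $|z-x|=|z|^{q-1}<1$. Both cases are impossible.

Every choice of $x$ therefore lies in $\{|z|\ge1\}$ and satisfies $z-v=x$. For $x$ off the slit this equation has exactly one solution, which must be the choice. The same holds for buyers by symmetry. The remaining claims follow, the two densities being $\det(J\mp\Id)/\det J=1-\Lambda^{-2}$.
\end{proof}

The associated transport cuts the plane along a vertical segment of length $4$ and closes it along a horizontal one. At intermediate times the hole is an ellipse.

\subsection{Uniqueness}\label{sec:unique}

\begin{prop}\label{unique}
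Let $p>2$, and let $\varphi$ be a tight equilibrium in $\R^2$ such that $\varphi-H$ is bounded. Then $\nu_\varphi$ and $K(\varphi)$ depend only on $p$, and $\R^2\setminus K(\varphi)$ is nonempty and bounded. If $p<p_*$, then $\varphi^\pm=\varphi_*^\pm$ after adding a constant to $\varphi$.
\end{prop}

\begin{proof}
Apply Proposition \ref{reg} to $t_n^{-p}\varphi(t_n\cdot)$, where $t_n\to\infty$ is arbitrary and $\eps_n^{p-1}=t_n^{k-p}$. The limit is $H$. Hence $\spt\nu_\varphi$ contains the exterior of a disc, $\varphi$ is $q$-harmonic there, and $|\nabla\varphi|$ is comparable to $|z|^{k-1}$. So $d=\varphi-H$ solves a linear equation whose ellipticity ratio is uniformly bounded on large dyadic annuli.

Let $l=\liminf_{|z|\to\infty}d$ and $\eta>0$. The function $d-l+\eta$ is positive far out, and its minimum is at most $2\eta$ on a sequence of circles going to infinity. By Harnack's inequality it is at most $C\eta$ on these circles. By the maximum principle the same bound holds between them. Thus $d\to l$, and we normalize $l=0$.

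Let $\psi$ be any equilibrium in $\R^2$ with $\psi-H\to0$ at infinity. Lemma \ref{comp} with $I=(0,\infty)$, used in both directions, gives $\varphi^\pm=\psi^\pm$. This proves uniqueness and, with $\psi=\varphi_*$, the last claim.

Finally, suppose that $K(\varphi)=\R^2$. By Lemma \ref{harm}, $\varphi$ is $q$-harmonic in the plane, so $\varphi=H$ by comparison. The same lemma then says that $\nabla c^*(\nabla H)$ is Lipschitz, which is false.
\end{proof}

We denote this measure by $\nu_\infty$. Its existence for all $p>2$ is obtained in the proof of Theorem \ref{main}.

\section{Barycenters of nearby domains}

Let $\Omega\subset\R^2$ be bounded, open and convex. Let $b$ be a smooth divergence-free vector field on $\R^2$, with flow $\Phi_t$. For small $\eps>0$, let $\nu_\eps$ be the barycenter of the Lebesgue measures on
\[
X_1=\Phi_{-\eps}(\Omega),\qquad X_2=\Phi_\eps(\Omega).
\]
We first identify the limit of the transfers and improve this approximation near a saddle. We then prove the main theorem and return to the rectangles.

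\subsection{Linearization}

The linearized problem is
\begin{equation}\label{lin}
\min_{h\in W^{1,q}(\Omega)}\int_\Omega c^*(\nabla h)-b\cdot\nabla h .
\end{equation}
Its solution $h$ is $q$-harmonic and unique up to a constant. The field $V=\nabla c^*(\nabla h)$ satisfies
\begin{equation}\label{constr}
\int_\Omega(V-b)\cdot\nabla\zeta=0\qquad\forall\zeta\in W^{1,q}(\Omega).
\end{equation}
By strict convexity, it is the unique field of least $L^p$ norm with this property. By de Rham's theorem, $V-b$ is an $L^p$ limit of smooth divergence-free fields with compact support in $\Omega$.

\begin{prop}\label{linear}
Let $U\Subset\Omega$ be open. For small $\eps$ there are tight equilibria $\varphi_\eps$ in $U$ such that $\nu_{\varphi_\eps}=\nu_\eps$ on $U$, $\sup_{\R^2}|\varphi_\eps|\le C\eps^{p-1}$, and $\eps^{1-p}\varphi_\eps\to h$ uniformly on $U$.
\end{prop}

\begin{proof}
Let $T$ be the optimal map and $\gamma$ the optimal plan. Put $V_\eps=(T-\id)/(2\eps)$ on $X_1$, and $V_\eps=0$ elsewhere. If $\tilde b-b$ is smooth, divergence-free and compactly supported in $\Omega$, then for small $\eps$ the flow of $\tilde b$ carries $X_1$ to $X_2$ in time $2\eps$. Hence $\limsup\|V_\eps\|_p\le\|V\|_p$. Expanding the identity
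\[
\int_{X_1}(\zeta\circ T-\zeta)=\int_\Omega(\zeta\circ\Phi_\eps-\zeta\circ\Phi_{-\eps}),\qquad\zeta\in C^\infty_c(\R^2),
\]
shows that weak limits of $V_\eps$ satisfy \eqref{constr}. So $V_\eps\to V$ strongly in $L^p$. Likewise $(\id-T^{-1})/(2\eps)\to V$.

By monotonicity, any limit $(x,y)$ of points of $\spt\gamma$ satisfies $|x-y|^p\le|x-x'|^p+|x'-y|^p$ for all $x'\in\Omega$. This fails when $x'$ lies strictly between $x$ and $y$. So the transport segments which meet a given compact subset of $\Omega$ have lengths tending uniformly to $0$.

Take Lipschitz Kantorovich potentials $f$ on $\overline X_1$ and $g$ on $\overline X_2$, with $g(y)-f(x)\le\bar c(x,y)$ and equality on $\spt\gamma$. The gradients of $\hat f=\eps^{1-p}f$ and $\hat g=\eps^{1-p}g$ tend to $\nabla h$ in $L^q_{\rm loc}(\Omega)$. Normalize so that $\hat f\to h$ in $W^{1,q}_{\rm loc}$. For $\zeta\in C_c^\infty(\Omega)$ we have $\int\zeta\hat g-\int(\zeta\circ T)\hat f=O(\eps)$, so $\hat g\to h$ as well.

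By Lemma \ref{sub}, on any disc $B\Subset\Omega$ the function $\hat f$ lies below the $q$-harmonic function with the same boundary values, and $\hat g$ lies above the corresponding one. Both of these $q$-harmonic functions tend to $h$ locally uniformly in $B$. Since $\hat g\le\hat f$, it follows that $\hat f,\hat g\to h$ locally uniformly in $\Omega$.

Define $\varphi^0(z)=\min_{x\in\overline X_1}\{f(x)+c(z-x)\}$. Then
\[
g(y)-c(y-z)\le\varphi^0(z)\le f(x)+c(z-x),
\]
with equalities when $(x,y)\in\spt\gamma$ and $z$ is the midpoint. In particular $g\le\varphi^0\le f$ on $X_1\cap X_2$. Take $U\Subset U'\Subset U''\Subset\Omega$, and let $\varphi_\eps$ be $\varphi^0$ truncated at the levels $\pm\sup_{U''}|\varphi^0|$. By \eqref{near}, all choices under $\varphi_\eps$ are at distance $O(\eps^{1/q})$. So a.e.\ agent in $U'$ chooses the midpoint of its transport segment. Agents outside $U'$ neither choose in $U$ nor have their midpoint in $U$. Thus $\nu^\pm_{\varphi_\eps}=\nu_\eps$ on $U$.

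For tightness, let $x$ realize the minimum defining $\varphi^0(z)$, with $z\in U$. Moving from $z$ towards $x$ by a length $l\le|z-x|$ decreases $\varphi^0$ by at least $l^p/p$. Since $\varphi^0=O(\eps^{p-1})$ on $U''$, this forces $x\in U'$. Then $x$ chooses $z$ under $\varphi_\eps$.
\end{proof}

\subsection{Localization}

Let $z_0\in\Omega$ be a simple saddle of $h$, with strength $\kappa$ and rotation $\RR$. Let $E\subset\Omega$ be a compact neighbourhood of $z_0$ containing no other critical point, and take $U\supset E$ in Proposition \ref{linear}. Set
\[
r=r_\eps:=(\kappa\eps)^{\beta/(\beta-1)},\qquad\text{so that}\quad r^{p-k}=(\kappa\eps)^{p-1}.
\]
Fix a disc $B\Subset E$ centred at $z_0$. Let $h_\eps$ be $q$-harmonic in $B$ with boundary values $\eps^{1-p}\varphi_\eps$. These boundary values converge smoothly by Proposition \ref{reg}. The global $C^{1,\alpha}$ estimate for the Dirichlet problem \cite{lieb} then gives $h_\eps\to h$ in $C^1(\overline B)$. Let $z_\eps$ be the critical point of $h_\eps$ provided by Lemma \ref{saddle}.

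\begin{prop}\label{loc}
For small $\eps$, one has $\ \EE:=\max_{\overline B}|\varphi_\eps-\eps^{p-1}h_\eps|\le Cr_\eps^p$.
\end{prop}

\begin{proof}
Let $\psi=\eps^{p-1}h_\eps$ in $B$ and $\psi=\varphi_\eps$ elsewhere, and put $d=\varphi_\eps-\psi$. All choices under either transfer are at distance $O(\eps^{1/q})$. In a fixed annulus along $\partial B$, the function $d$ solves a linear equation with bounded ellipticity ratio, and $d=0$ on $\partial B$. By the boundary H\"older estimate \cite[Theorem 8.27]{gt}, there is a fixed concentric disc $B'\Subset B$ such that
\begin{equation}\label{collar}
|d|\le\EE/2\quad\text{outside }B'.
\end{equation}
Fix a disc $B''$ with $B'\Subset B''\Subset B$, and take $z_\eps$ as the origin. By \eqref{sad1}, the field $w=\nabla c^*(\nabla\psi)$ satisfies
\begin{equation}\label{wbound}
|w(z)|+|z|\,|Dw(z)|\le C(r/|z|)^{1-1/\beta}|z|,\qquad|\nabla\psi(z)|\le Cr^{p-k}|z|^{k-1}
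\end{equation}
in a fixed neighbourhood of $\overline{B''}$. Let $Q=\overline B_{Lr}$, where $L$ is a large constant, so that $\eta:=CL^{1/\beta-1}$ is small.

\emph{Step 1: a Borel subset of $B'$ which contains $Q$ or misses $Q$ is balanced for $\psi$.}
Let $z\in B''\setminus Q$ and $x=z-w(z)$. Any choice $z'$ of the producer $x$ satisfies $z'-w(z')=x$. Since $|w(z')|\le\eta\max(|z'|,Lr)$, we get $|z'-z|\le3\eta|z|$. On that disc around $z$ we have $|Dw|\le1/2$, so $z'=z$. Thus $z$ is the only choice of $z-w(z)$, and no other producer chooses $z$.

Write $w=\nabla^\perp\Psi$ with $\Psi(0)=0$. Let $\tilde w=\nabla^\perp(\chi\Psi)$, where $\chi$ is a standard cutoff equal to $0$ on $B_{Lr/2}$ and to $1$ outside $Q$. Then $\dv\tilde w=0$, and $|D\tilde w|\le C\eta\le1/2$ by \eqref{wbound}. So $Y=\id-\tilde w$ is a diffeomorphism of $B''$ onto a set containing $B'$.

By the previous paragraph, the producers who choose in $B''\setminus Q$ are exactly those in $Y(B''\setminus Q)$. As choices are at small distance, the producers who choose in $Q$ are exactly those in $Y(Q)$. For a set $A$ as in the claim, this gives $\nu^+_\psi(A)=\int_A\det(\Id-D\tilde w)$. Similarly $\nu^-_\psi(A)=\int_A\det(\Id+D\tilde w)$. The two integrands are equal because $\dv\tilde w=0$.

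\emph{Step 2: $\EE\le4\osc_Qd$.}
Suppose not. Then $(\EE/2,3\EE/4)$ contains a nonempty open interval $I$ disjoint from the interval $d(Q)$. For $t\in I$, the set $\{d>t\}$ lies in $B'$ by \eqref{collar}, and it contains or misses $Q$. Step 1 and Lemma \ref{comp} give $d\le3\EE/4$ on $B'\setminus Q$. Exchanging $\varphi_\eps$ and $\psi$, and using the tightness of $\varphi_\eps$, we also get $-d\le3\EE/4$ there. Hence $|d|\le3\EE/4+\osc_Qd<\EE$ everywhere, a contradiction.

\emph{Step 3: conclusion.}
Let $z\in Q$ be chosen under $\varphi_\eps$ by a producer at distance $m$. By \eqref{near} and \eqref{wbound},
\[
m^p\le C\EE+Cr^{p-k}(Lr+m)^k.
\]
Since $k<p$, this gives $m^p\le C(\EE+r^p)$. By \eqref{slope} and \eqref{wbound}, $|\nabla d|\le C(\EE+r^p)^{1/q}$ a.e.\ on $Q$. Step 2 now yields $\EE\le Cr(\EE+r^p)^{1/q}$, and Young's inequality gives $\EE\le Cr^p$.
\end{proof}

\subsection{Convergence to the profile}

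\begin{thm}\label{main}
Let $p>2$. Let $z_0\in\Omega$ be a simple saddle of the solution $h$ of \eqref{lin}, with strength $\kappa$ and rotation $\RR$. Let $E\subset\Omega$ be a compact neighbourhood of $z_0$ containing no other critical point, and let $r_\eps=(\kappa\eps)^{\beta/(\beta-1)}$. There are points $z_\eps\to z_0$ such that, as $\eps\to0$:
\begin{itemize}
\item the image of $r_\eps^{-2}\nu_\eps$ under $z\mapsto\RR^{-1}(z-z_\eps)/r_\eps$ converges vaguely to $\nu_\infty$, which depends only on $p$;
\item for some constant $C$ and all small $\eps$, the set $E\setminus\spt\nu_\eps$ contains a disc of radius $r_\eps/C$ and is contained in $B(z_\eps,Cr_\eps)$;
\item if $p<p_*$, then for every $\eta\in(0,1)$ and all small $\eps$,
\[
B\big(z_\eps,(1-\eta)r_\eps\big)\subset E\setminus\spt\nu_\eps\subset B\big(z_\eps,(1+\eta)r_\eps\big),
\]
and the rescaled densities converge locally uniformly on $\{|z|>1\}$ to the density $1-\Lambda^{-2}$ of Proposition \ref{model}.
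\end{itemize}
\end{thm}

\begin{proof}
For $t\ge r=r_\eps$, define
\[
\varphi_{\eps,t}(z)=t^{-p}\big(\varphi_\eps(z_\eps+t\RR z)-\eps^{p-1}h_\eps(z_\eps)\big).
\]
We use Proposition \ref{loc} and \eqref{wbound} in $B''$, and the bound $\sup|\varphi_\eps|\le Cr^{p-k}$ outside $B''$. They give $\|\varphi_{\eps,t}\|\le C(r/t)^{p-k}$. If $\eps\to0$ and $t\to0$, then Proposition \ref{loc} and \eqref{sad2} give
\begin{equation}\label{scales}
\big|(t/r)^{p-k}\varphi_{\eps,t}-H\big|\le C(r/t)^k+o(1)
\end{equation}
on every compact set, with $C$ independent of that set.

Suppose that, along some sequence $\eps\to0$, there are points of $E\setminus\spt\nu_\eps$ at distance $t$ from $z_\eps$ with $t/r\to\infty$. Proposition \ref{reg} applied to $\varphi_\eps$ forces $t\to0$. By \eqref{scales}, the same proposition applies to $\varphi_{\eps,t}$, with small parameter $(r/t)^{1-1/\beta}$ and limit $H$. It puts the unit circle in the rescaled support, which is a contradiction. Hence $E\setminus\spt\nu_\eps\subset B(z_\eps,Cr_\eps)$.

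Now take $t=r$. The transfers $\varphi_{\eps,r}$ have bounded norms, and they are tight equilibria in sets which exhaust the plane. So every sequence has a subsequence converging to a tight equilibrium $\varphi$ in $\R^2$. By \eqref{scales}, $\varphi-H$ is bounded. Proposition \ref{unique} identifies $\nu_\varphi$ and $K(\varphi)$ independently of the subsequence, which proves the first assertion. Every compact subset of the nonempty open set $\R^2\setminus K(\varphi)$ misses the rescaled support for small $\eps$. This completes the second assertion.

If $p<p_*$, this open set is $B_1$, which gives the inner inclusion. By Proposition \ref{model}, Lemma \ref{open} applies at every point with $|z|>1$. So the rescaled support eventually contains $\{1+\eta\le|z|\le C\}$, which gives the outer inclusion. On $\{|z|>1\}$ the limit $\varphi=(\varphi^+)^-$ equals $\varphi_*$ up to a constant, and it has no critical point. By Lemma \ref{harm} and interior estimates, the transfers converge smoothly on compact subsets of this region, and so do the densities $1+\det Dv$.
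\end{proof}

\subsection{The case of two rectangles}\label{sec:rect}

\paragraph{Almost square rectangles.} Take $\Omega=(-1,1)^2$ and $b=(z_1,-z_2)$. Then
\[
X_1=(-e^{-\eps},e^{-\eps})\times(-e^\eps,e^\eps),
\]
and $X_2$ is the same rectangle turned by a right angle. We must find the critical points of $h$.

By the characterization of $V$ after \eqref{constr}, we have $V=(\partial_2\Psi,-\partial_1\Psi)$, where $\Psi$ is the $p$-harmonic function with boundary values $z_1z_2$. By uniqueness, $\Psi$ is odd in each variable. On the upper half of the square, comparison gives $|\Psi|\le z_2$. For $0<t<2$, it follows that
\[
\Psi(z_1+t,z_2)\ge\Psi(z_1,z_2)
\]
on the boundary of $(-1,1-t)\times(0,1)$, and hence inside. So $V_2\le0$ on the upper half. The inequality is strict there, because $\nabla h$ is nonconstant and therefore open.

By symmetry, $z_2V_2<0$ for $z_2\ne0$, $z_1V_1>0$ for $z_1\ne0$, and $V(0)=0$. Thus $V\cdot b>0$ off the origin. The origin is then the only critical point of $h$, and its index is that of $b$, namely $-1$. Finally, $T$ is odd, so $f$, $\varphi_\eps$ and $h_\eps$ are even, and $z_\eps=0$. We have proved the following.

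\begin{thm}
For the two crossed rectangles with half-sides $e^{\pm\eps}$ and every $p>2$, Theorem \ref{main} applies with $z_\eps=0$ and with any compact neighbourhood $E\subset(-1,1)^2$ of the origin. In particular \eqref{round} holds for $2<p<p_*$, which includes $p=3$ and $p=4$. The constant $\kappa$ is the strength of the saddle of $h$ at the centre of the square.
\end{thm}

\paragraph{Thin rectangles.} Let the half-sides now be $\delta$ and $1$, and suppose that the origin lies in the support of the barycenter. The support of the optimal plan then contains a pair $(x,-x)$ and, by symmetry, the pair $(-x,x)$. Monotonicity forces $x=0$, and therefore $|x-y|^p\le|x|^p+|y|^p$ for all matched pairs. Each of the conditions $|x_2|\ge1/3$ and $|y_1|\ge1/3$ holds for two thirds of the mass, so some pair satisfies both. If this happened along a sequence $\delta\to0$, we would obtain
\[
(s^2+t^2)^{p/2}\le s^p+t^p\quad\text{for some }s,t\in[1/3,1],
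\]
which is false for $p>2$. The barycenter thus avoids the centre at both ends of the range of aspect ratios.

\end{document}
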